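# Online Max Coloring with Few Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

In max coloring, each color of a proper node coloring costs the largest weight of a node that receives it. For interval graphs, constant competitive online algorithms are known for the total cost, and others are known for the number of colors. We ask whether one algorithm can be competitive for both. An algorithm is $(R,B)$-competitive if its cost is within a factor $R$ of the optimal cost and its number of colors is within a factor $B$ of the chromatic number.

When intervals arrive in order of left endpoints (the Time Model), the answer is positive. For every $B>1$ the best $R$ is $\Theta(B/(B-1))$, and there is a $(5,5)$-competitive algorithm. When they arrive in any order (the List Model), the answer is negative. For weights in a known range $[1,\Delta]$, the best $R$ is $\Theta(1+\frac{\log\Delta}{B})$ for every $B\ge4$. For unit intervals it is $\Theta(1+\frac{\log\log\Delta}{\log B})$ for every $B\ge 80$. The best ratio common to both objectives is therefore $\Theta(\sqrt{\log\Delta})$, and $\Theta(\log\log\Delta/\log\log\log\Delta)$ for unit intervals. The algorithms are deterministic, though the one for unit intervals is not polynomial time. The lower bounds hold for randomized algorithms.

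For arbitrary weights and a known bound $n$ on the number of intervals, the best common ratio of a randomized algorithm in the List Model is $\Theta(\sqrt{\log n/\log\log n})$ for unit intervals, and lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$ in general.

## 1 Introduction

An instance of max coloring is a graph whose nodes have positive weights. The weight of a color in a proper coloring is the largest weight of a node of that color, and the cost of the coloring is the total weight of its colors. Pemmaraju, Raman and Varadarajan [11] used the problem on interval graphs to model a memory manager. An interval is the lifetime of a request, its weight is the requested size, and a color is a buffer. The cost is then the total size of the buffers, while classical coloring counts the buffers. We study online algorithms that keep both quantities small.

We use the two online models of Epstein and Levin [6]. An interval is revealed together with its endpoints and weight, and must be colored at once and permanently. In the *List Model* the order of arrival is arbitrary. In the *Time Model* the left endpoints are non-decreasing. Intervals are closed, and unit intervals have length 1.

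Let OPT be the minimum cost of an input, $\chi$ its chromatic number and $\omega$ its clique number. For interval graphs $\chi=\omega$. An algorithm is *$(R,B)$-competitive* if on every input its cost is at most $R\cdot\mathrm{OPT}$ and it uses at most $B\chi$ colors. For a randomized algorithm both bounds are in expectation, against an oblivious adversary. The *common ratio* of an algorithm is the infimum of the values $\rho$ for which it is $(\rho,\rho)$-competitive. A bound in terms of $\Delta\ge2$ refers to inputs with weights in $[1,\Delta]$, and a bound in terms of $n$ refers to inputs with at most $n$ intervals. In each case the algorithm knows the parameter. We write $\log$ for the binary logarithm.

Each objective alone admits a constant ratio. Kierstead and Trotter [10] color intervals in the List Model with at most $3\omega-2$ colors, and First-Fit uses $\omega$ colors in the Time Model. Epstein and Levin [6] showed that the cost ratio of First-Fit is unbounded, even in the Time Model. They obtained cost ratios of 12 in the List Model and 4 in the Time Model by splitting the weights into geometric classes and giving each class its own palette. This method may use $\Theta(\log\Delta)$ colors on a graph with no edges. Tuning the width of the classes gives a common ratio of $O(\log\Delta/\log\log\Delta)$.

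Offline, the two objectives are compatible. Following [11], one can sort the intervals by non-increasing weight and apply the algorithm of [10], which is then within a factor of 3 for both. The number of colors in optimal offline max colorings was studied in [5, 8]. We know of no earlier study of the online trade-off. A different trade-off in memory allocation, between space and the number of fragments into which requests are cut, was recently determined by Bender et al. [2].

**Our results:** The three settings of [6], which differ only by constant factors for either objective alone, behave very differently when both objectives are imposed.

| Setting | Best $R$ for a given $B$ | Best common ratio |
|---|---|---|
| Time Model, arbitrary weights | $\Theta\big(\frac{B}{B-1}\big)$ for $B>1$ | $\Theta(1)$ |
| List Model, unit intervals | $\Theta\big(1+\frac{\log\log\Delta}{\log B}\big)$ for $B\ge80$ | $\Theta\big(\frac{\log\log\Delta}{\log\log\log\Delta}\big)$ |
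| List Model | $\Theta\big(1+\frac{\log\Delta}{B}\big)$ for $B\ge4$ | $\Theta(\sqrt{\log\Delta})$ |

Every entry holds for both deterministic and randomized algorithms, with no restriction on running time. The main lower bound is that $RB\ge\frac14\ln\Delta$ in the List Model. The matching algorithm applies to every hereditary graph class that has a constant competitive deterministic online coloring algorithm. We also show that in the List Model with arbitrary weights, an algorithm with a constant cost ratio cannot bound its number of colors by any function of $\omega$, even on unit intervals. Finally, we bound the randomized common ratio in terms of $n$, tightly for unit intervals and up to a factor of $O(\log\log n)$ in general. Section 2 contains the algorithms and Section 3 the lower bounds.

## 2 Algorithms

All our algorithms start from the weight classes of [6]. Let $S_j$ be the set of nodes with weight in $[2^j,2^{j+1})$, and call $p_j=2^{j+1}$ its *price*. If the weights lie in $[1,\Delta]$, there are $m=\lfloor\log\Delta\rfloor+1$ classes. In the randomized variant, $u$ is uniform in $[0,1)$, the class $S_j$ has the weights in $[e^{j+u},e^{j+1+u})$, and $p_j=e^{j+1+u}$. We use this variant only in Theorem 4.

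**Lemma 1 ([6])** *We have $\sum_jp_j\chi(S_j)\le4\cdot\mathrm{OPT}$. In the randomized variant, the expectation of this sum is at most $e\cdot\mathrm{OPT}$.*

**Proof.** At least $\chi(S_j)$ colors of an optimal solution meet $S_j$. The classes met by a color of weight $x$ have total price at most $\sum_{j:2^j\le x}2^{j+1}\le4x$. In the randomized variant their expected total price is at most $\int_{-\infty}^{\ln x}e^{y+1}dy=ex$. ■

Our first algorithm lets each class have a small private palette, and sends the overflow to a palette shared by all classes. Azar and Vainstein [1] combine shared and class-specific bins in a similar spirit for dynamic bin packing.

**Theorem 2** *Suppose that a hereditary graph class has a deterministic online coloring algorithm that uses at most $C\chi$ colors. For weights in $[1,\Delta]$ and every integer $s\ge1$, the class has a deterministic $\big(4C(s+1),\,C(1+m/s)\big)$-competitive algorithm.*

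**Proof.** We run $m+1$ copies of the given algorithm on disjoint palettes: one shared copy, and one private copy for each weight class. Suppose that $v\in S_j$ arrives. Let $g$ be the number of colors used so far by the shared copy. Let $q$ be the number of colors that the private copy of $S_j$ would have used after receiving $v$. If $sq\le g$, we give $v$ to the private copy, and otherwise to the shared copy.

The shared copy uses at most $C\chi$ colors, so each private copy uses at most $C\chi/s$. This proves the bound on the number of colors.

For a node of $S_j$ we always have $q\le C\chi(S_j)$. Just after the shared copy receives its last node of $S_j$, it has used at most $g+1\le sq$ colors. Hence at most $(s+1)C\chi(S_j)$ colors, shared or private, meet $S_j$. Charging each color to the class of its heaviest node and applying Lemma 1 gives the bound on the cost. ■

For interval graphs we take $C=3$ by [10], and $s=\lceil3m/(B-3)\rceil$.

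**Corollary 3** *For weights in $[1,\Delta]$ and every $B>3$, the List Model has a deterministic $\big(24+\frac{36m}{B-3},\,B\big)$-competitive algorithm.*

The remaining algorithms simulate the algorithm of [6] and use its colors as *labels*. That is, each class is colored separately, by First-Fit in the Time Model and by the algorithm of [10] in the List Model. An interval that receives the $i$-th color opened for $S_j$ has label $(j,i)$, and the price of this label is $p_j$. Intersecting intervals have different labels, and the weight of an interval is at most the price of its label.

Let $P$ be the total price of the labels that appear. By Lemma 1, $P\le12\cdot\mathrm{OPT}$ in the List Model. In the Time Model $P\le4\cdot\mathrm{OPT}$, and $E[P]\le e\cdot\mathrm{OPT}$ in the randomized variant.

**Theorem 4** *For arbitrary weights and every $B>1$, the Time Model has a deterministic $\big(\frac{4B}{B-1},B\big)$-competitive algorithm and a randomized $\big(\frac{eB}{B-1},B\big)$-competitive algorithm. In particular, common ratios of $5$ and $e+1$, respectively, are achievable.*

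**Proof.** Let $\varepsilon=B-1$. Colors are positive integers. We maintain a set of *protected* labels, each of which *owns* a different color. Suppose that an interval $v$ with label $\lambda$ arrives. Let $\omega$ be the current clique number, counting $v$, and let $s=\lfloor\varepsilon\omega\rfloor$.

1. If $\lambda$ is protected, then $v$ gets the color owned by $\lambda$.
2. Otherwise, $v$ gets the smallest color that is neither owned nor used by a neighbor of $v$. The label $\lambda$ becomes protected and owns this color. If $s+1$ labels are now protected, one of minimum price (possibly $\lambda$) is *evicted*: it loses its protection and no longer owns a color.

The coloring is proper. This is clear in step 2. In step 1, let $u$ be the interval with which $\lambda$ acquired its current color. Intervals that received this color before $u$ end before $u$ starts, so they miss $v$. Those that received it from $u$ onwards have label $\lambda$, so they miss $v$ as well.

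Since $s$ never decreases, at most $s$ colors are owned when $v$ arrives. The earlier neighbors of $v$ contain its left endpoint, so there are at most $\omega-1$ of them. Thus at every moment at most $\omega+s\le B\omega$ colors have been used.

Fix $x>0$. Call a label *heavy* if its price is at least $x$, and let $V(x)$ be the number of heavy labels in the whole input. We claim that at most $(1+1/\varepsilon)V(x)$ colors receive a heavy label. A color can receive its first heavy label only in step 2. So if no heavy label is ever evicted, there are at most $V(x)$ such colors.

Otherwise, consider the last eviction of a heavy label, and the values of $\omega$ and $s$ at that time. All $s+1$ protected labels are heavy, so $V(x)\ge s+1>\varepsilon\omega$. The $s$ labels that remain protected are never evicted. Each of the other $V(x)-s$ heavy labels goes through step 2 at most once more. The number of colors that receive a heavy label is therefore at most
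$$(\omega+s)+(V(x)-s)\le(1+1/\varepsilon)V(x).$$
Every color of weight at least $x$ receives a heavy label. Integrating over $x$ bounds the cost by $(1+1/\varepsilon)P=\frac B{B-1}P$. ■

In the List Model an old interval can block its color at any later time, so colors cannot be passed between labels in this way. Instead, we allow each label a short list of colors. We first show that the clique number may be assumed to be known.

A *$(d,b)$-procedure* is given an integer $k$. It then properly colors, online, any sequence of labeled intervals with clique number at most $k$ and with labels $(j,i)$ satisfying $i\le3k$. It uses at most $bk$ colors, and each label appears in at most $d$ colors. For a randomized procedure, the bound $bk$ need only hold in expectation.

**Lemma 5** *A $(d,b)$-procedure yields a $\big(12(d+7),\,4(b+4)\big)$-competitive algorithm in the List Model. This remains true if both are restricted to a family of inputs that is closed under taking subsequences.*

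**Proof.** For $k=1,2,4,\dots$, *epoch $k$* consists of the intervals after whose arrival the clique number lies in $(k/2,k]$. A label is *new* in the epoch in which it first appears, and *old* afterwards. At the start of epoch $k$, each of the $k$ most expensive old labels (all of them, if there are fewer) gets a permanent color of its own, unless it already has one. During the epoch:

- intervals with new labels go to a copy of the procedure with parameter $k$ and a fresh palette;
- an interval whose label has a permanent color gets that color;
- the remaining intervals are colored by the algorithm of [10] with another fresh palette.

Epoch $k$ introduces at most $(b+4)k$ colors, in expectation if the procedure is randomized. The values of $k$ sum to less than $4\omega$.

Charge each color of the first two kinds to the label of its heaviest interval. A label is new in only one epoch, so these colors cost at most $(d+1)P$. Let $\pi_1\ge\pi_2\ge\cdots$ be the prices of all labels, padded with zeros. An interval of the third kind in epoch $k$ has weight at most $\pi_k$. So the colors of the third kind cost at most
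$$\sum_{k=1,2,4,\dots}3k\pi_k\le6\sum_{k=1,2,4,\dots}\ \sum_{k/2<i\le k}\pi_i=6P.$$
The total cost is at most $(d+7)P\le12(d+7)\mathrm{OPT}$. ■

The next lemma is an insertion-only form of a matching theorem of Feldman, Friedman and Pippenger [7]. We include a proof for completeness.

**Lemma 6** *Let every element $\lambda$ of a finite set $U$ have a list $\Gamma(\lambda)$ of colors, and write $\Gamma(S)=\bigcup_{\lambda\in S}\Gamma(\lambda)$. Suppose that $|\Gamma(S)|\ge2|S|$ whenever $|S|\le2k$. Then any sequence of at most $k$ distinct elements can be given distinct colors from their lists online.*

**Proof.** Let $A$ be the set of elements served so far and $Z$ the set of their colors, where $|A|=|Z|<k$. The function $f(S)=|\Gamma(S)\setminus Z|-|S\setminus A|$ is submodular. We maintain $f(S)\ge0$ for all $|S|\le2k$, which holds initially.

Call $S$ *tight* if $|S|\le2k$ and $f(S)=0$. A tight set satisfies $0\ge2|S|-|Z|-|S|$, so $|S|<k$. The union of two tight sets thus has size at most $2k$, and it is tight by submodularity and the invariant.

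When $\lambda\notin A$ arrives, let $K$ be the union of all tight sets that avoid $\lambda$. Then $K$ is tight and $f(K\cup\{\lambda\})\ge0$, so some $c\in\Gamma(\lambda)$ lies outside $Z\cup\Gamma(K)$. Give $c$ to $\lambda$. The value $f(S)$ decreases, by one, only if $c\in\Gamma(S)$ and $\lambda\notin S$. Such a set is not contained in $K$, so it was not tight. ■

For unit intervals, let *group $z$* consist of the intervals whose left endpoint lies in $(z-1,z]$, for an integer $z$. A group is a clique, so its labels are distinct. Different groups of the same parity do not intersect. It therefore suffices to color each group properly, using one copy of the palette for even $z$ and another for odd $z$.

**Theorem 7** *For unit intervals with weights in $[1,\Delta]$ and every $B\ge80$, the List Model has a deterministic $\big(O(1+\frac{\log\log\Delta}{\log B}),\,B\big)$-competitive algorithm.*

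**Proof.** Let $\beta=\lfloor(B-16)/32\rfloor\ge2$ and $d=3+\lceil\log(32m)/\log\beta\rceil$. Given $k$, let $U$ be the set of $3mk$ possible labels. For each label, draw a list of $d$ colors independently and uniformly from a palette of size $4\beta k$.

For $1\le i\le2k$, put $x=2i/(4\beta k)\le1/\beta$, and note that $k/i\le1/(4x)$. The probability that some $i$ labels have all their lists inside some set of $2i$ colors is at most
$$\binom{3mk}{i}\binom{4\beta k}{2i}x^{di}\le\Big(\frac{3emk}{i}\cdot\frac{e^2}{x^2}\cdot x^d\Big)^i\le\big(16m\,x^{d-3}\big)^i\le2^{-i}.$$
These bounds sum to less than 1. Hence lists of size at most $d$ that satisfy the hypothesis of Lemma 6 exist.

Fix such lists and apply Lemma 6 to each group separately. With the two copies of the palette, this is a $(2d,8\beta)$-procedure. By Lemma 5 we obtain a cost ratio of $O(d)$ with at most $(32\beta+16)\omega\le B\omega$ colors. ■

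If the number of intervals is bounded instead of the weights, random lists can be used directly. The next procedures are forms of multilevel hashing [4]. The edge count in the first one is as in Irani's analysis of First-Fit [9].

**Theorem 8** *For at most $n$ intervals with arbitrary weights, the List Model has a randomized algorithm with common ratio $O(\log n)$. For unit intervals it has one with common ratio $O(\sqrt{\log n/\log\log n})$.*

**Proof.** We give two procedures and apply Lemma 5. In both, every label has a *reserve* color of its own, which is used only when all other options fail. The labels and the input of a procedure do not depend on its random choices.

For general intervals, take $h=\lceil\log n\rceil$ disjoint palettes of $2k$ colors. Each label independently draws a uniform color from each palette. An interval tries the colors of its label in order, and takes the first one that no neighbor has received.

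Let $W_\ell$ be the set of intervals that fail in the first $\ell$ palettes. This set is determined by the draws for those palettes, and it spans at most $k|W_\ell|$ edges. Each member of $W_{\ell+1}$ is the later end of one of these edges whose two labels drew the same color from palette $\ell+1$. So $E|W_{\ell+1}|\le\frac12E|W_\ell|$, and $E|W_h|\le1$. This is an $(h+1,2h+1)$-procedure.

For unit intervals, let $a\ge2$ be the least integer with $a^{a^2}\ge n$. Take two palettes of $ak$ colors. Each label independently draws a uniform $a$-subset of each palette. An interval takes a color not yet used in its group from its first list if possible, and otherwise from its second list if possible.

Given the lists of the earlier intervals of its group, an interval finds its first list exhausted with probability at most $\binom ka/\binom{ak}a\le a^{-a}$. Fix an interval $v$, and let $F$ be the number of earlier intervals of its group to which this happened. Then $E\binom Fa\le\binom ka a^{-a^2}$. At most $F$ colors of the second palette are blocked for $v$, and the second list of $v$ is independent of them. So $v$ needs its reserve color with probability at most $E\binom Fa/\binom{ak}a\le a^{-a^2}\le1/n$. With the two parities, this is a $(4a+1,4a+1)$-procedure, and $a=O(\sqrt{\log n/\log\log n})$. ■

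## 3 Lower bounds

We treat the Time Model first, then unit intervals in the List Model, and then general intervals. All three bounds apply to randomized algorithms, and all use the fact that the guarantees must hold on every prefix of the input. The first one uses the blocks with which First-Fit was defeated in [6].

**Theorem 9** *For $B>1$, every $(R,B)$-competitive algorithm for arbitrary weights in the Time Model has $R\ge\frac{B}{2(B-1)}$, even on unit intervals.*

**Proof.** Write $\varepsilon=B-1$ and $1/\varepsilon=h+f$, where $h$ is an integer and $0\le f<1$. For $i=0,\dots,h$, block $i$ consists of $i$ copies of $[2i,2i+1]$ of a small weight $\alpha$, followed by one copy of weight 1. Then $\mathrm{OPT}\le1+h\alpha$.

Just before the last interval of block $i$, the clique number is $i$. The number $M_i$ of colors used by then satisfies $M_i\ge i$ and $E[M_i]\le(1+\varepsilon)i$. So $M_i=i$ with probability at least $1-\varepsilon i$, and in that case the interval of weight 1 opens a new color. The expected cost is at least
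$$\sum_{i=0}^h(1-\varepsilon i)=\frac{(h+1)(h+2f)}{2(h+f)}\ge\frac{h+f+1}{2}=\frac B{2(B-1)},$$
where the inequality is equivalent to $f\ge f^2$. Now let $\alpha\to0$. ■

The two constructions for the List Model consist of $T$ *phases*. The intervals of phase $t$ are pairwise disjoint and have weight $\gamma^{t-1}$, for a parameter $\gamma>1$. Let $r_t$ be the number of colors that the algorithm gives to intervals of phase $t$, and let $M$ be its total number of colors.

After phase $t$ the algorithm pays at least $r_t\gamma^{t-1}$, while using one color per phase costs less than $\gamma^t/(\gamma-1)$. A cost ratio of $R$ therefore implies
$$E[r_t]\le\frac{R\gamma}{\gamma-1}\qquad\text{for every }t.\tag{1}$$
It remains to show that an algorithm that uses few colors in each phase must use many colors overall. For unit intervals we use the counting argument behind the degree lower bound for dispersers (see [12]).

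**Theorem 10** *Consider an $(R,B)$-competitive algorithm for unit intervals in the List Model. If its guarantee holds for weights in $[1,\Delta]$, then $R\ge\frac{\log\log\Delta}{13\log(24B)}$. If it holds for at most $n$ intervals with arbitrary weights, then $R=\Omega\big(\sqrt{\log n/\log(25B)}\big)$.*

**Proof.** Let $\gamma=2$, $r=\lceil12R\rceil\le13R$ and $k=2r$. For $T\ge k$, choose pairwise disjoint unit intervals $I_S$, one for each $k$-subset $S$ of $\{1,\dots,T\}$. Phase $t$ presents a copy of $I_S$ for every $S$ that contains $t$. The input has clique number $k$ and at most $T^k$ intervals. We show that if the guarantee holds on this input and its prefixes, then
$$T<(24B)^r.\tag{2}$$
Note that (2) is trivial for $T<k$.

By (1) and Markov's inequality, some run of the algorithm has both $M\le3Bk$ and $\sum_tr_t\le6RT$. Fix this run, and let $L_t$ be the set of colors of phase $t$. At least $T/2$ phases have $|L_t|\le r$.

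Let $Z$ be a uniformly random set of $k-1$ of the $M$ colors. Each set $L_t$ of size at most $r$ is contained in $Z$ with probability at least $((k-r)/M)^r\ge(6B)^{-r}$. On the other hand, $Z$ never contains $L_t$ for all $t$ in a $k$-set $S$, because the copies of $I_S$ have $k$ different colors. Hence $\frac T2(6B)^{-r}<k$, and $T<4r(6B)^r\le(24B)^r$.

For the first statement, apply (2) with $T=\lfloor\log\Delta\rfloor+1$. For the second, take $T=\lceil(24B)^r\rceil\le(25B)^r$. This violates (2), so the input must have more than $n$ intervals. Thus $n<(25B)^{2r^2}$. ■

The proof uses the bound on the number of colors only for clique number $k=2\lceil12R\rceil$. Letting $T$ grow gives the following.

**Corollary 11** *If an algorithm for unit intervals with arbitrary weights in the List Model has a constant cost ratio, then its expected number of colors is not bounded by any function of $\omega$.*

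With nested intervals we can force a number of colors that is linear in $T$. The idea is to follow a chain of $k$ nested regions whose location is hidden from the algorithm. Each phase places intervals at all $k$ depths. If the algorithm uses far fewer than $k$ colors in the phase, then some color chosen for a long interval is also used deep inside the chain, in a region where it did not appear before. Each region can gain a color only $M$ times.

**Lemma 12** *Let $k,T\ge1$ be integers, let $\gamma>1$ and $0<\delta<1$, and put $q=\lceil(T+\ln(1/\delta))/\delta\rceil$ and $N=(T+1)q$. There is a distribution on inputs with $T$ phases, clique number at most $k$ and at most $2N^k$ intervals, on which every online algorithm satisfies*
$$k\,E[M]+\sum_{t=1}^TE[r_t]\ge(1-3\delta)kT.$$

**Proof.** Take a complete $N$-ary tree whose root has height $k$ and whose leaves have height 0. Identify its nodes with intervals, so that the children of a node are pairwise disjoint subintervals of it. Two distinct nodes intersect exactly when one is an ancestor of the other.

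Independently for every internal node, order its children uniformly at random. The first $q$ children get *time* 1, the next $q$ get time 2, and so on up to time $T+1$. The root has time $T+1$. For $1\le t\le T$, phase $t$ presents, from left to right, the nodes of time $t$ all of whose proper ancestors have time greater than $t$. The intervals of a phase are pairwise disjoint. The root is never presented, so the clique number is at most $k$.

Let $u_k$ be the root, and let $u_{j-1}$ be the last child in the random order at $u_j$. All these nodes have time $T+1$. Hence every child of $u_j$ of time $t\le T$ is presented in phase $t$.

By averaging, it suffices to consider a deterministic algorithm. Number its colors $1,2,\dots$ in order of first use. Let $D_t(x)$ be the set of colors given to proper descendants of the node $x$ in phases $1,\dots,t$. For $1\le t\le T$ and $1\le j\le k$, let $L_{t,j}$ be the set of colors given to children of $u_j$ in phase $t$. Call the pair $(t,j)$ *bad* if
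$$L_{t,j}\subseteq D_{t-1}(u_{j-1})\cap\{1,\dots,T\}.$$

**Claim 13** *Every pair $(t,j)$ is bad with probability at most $3\delta$.*

**Proof.** We use the union bound known in learning theory as Occam's razor [3]. The node $u_j$ is determined by the orders at greater heights. Condition on $u_j$, on the orders at all other nodes, and on the first $(t-1)q$ positions of the order at $u_j$. Let $Y$ be the set of remaining children of $u_j$, so that $|Y|\ge2q$. All members of $Y$ have time at least $t$. Therefore phases $1,\dots,t-1$ are now fixed, and so are the sets $D_{t-1}(y)$.

For $L\subseteq\{1,\dots,T\}$, let $Y_L=\{y\in Y:L\subseteq D_{t-1}(y)\}$. The set $X$ of children of time $t$ is a uniform $q$-subset of $Y$. If $|Y_L|\ge\delta|Y|$, then $X$ misses $Y_L$ with probability at most $(1-\delta)^q\le\delta e^{-T}$. There are $2^T$ choices of $L$. So with probability at least $1-\delta$, the set $X$ meets every $Y_L$ of size at least $\delta|Y|$.

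Condition further on such a set $X$. This fixes phase $t$ and the set $L=L_{t,j}$, while $u_{j-1}$ is still uniform in $Y\setminus X$. If $L\not\subseteq\{1,\dots,T\}$, the pair is not bad. Otherwise, note that every $x\in X$ intersects all of its descendants, so its color lies in $L\setminus D_{t-1}(x)$. Thus $X$ misses $Y_L$, and hence $|Y_L|<\delta|Y|$. The pair is bad only if $u_{j-1}\in Y_L$, which has probability at most $\delta|Y|/(|Y|-q)\le2\delta$. ■

Let $b_t$ be the number of bad pairs $(t,j)$ in phase $t$. We show that every outcome satisfies
$$kM\ge\sum_{t=1}^T(k-b_t-r_t).\tag{3}$$
This is trivial if $M>T$, so assume that $M\le T$. Define $\Phi_t=\sum_{j=1}^k|D_t(u_j)|$. Then $\Phi_0=0$ and $\Phi_T\le kM$.

Fix $t$. For each of the $k-b_t$ indices $j$ for which $(t,j)$ is not bad, choose a color $c_j\in L_{t,j}\setminus D_{t-1}(u_{j-1})$. These colors take at most $r_t$ values. So for at least $k-b_t-r_t$ of the indices $j$, there is an index $j'>j$ with $c_{j'}=c_j$.

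For such an index, $u_j$ is $u_{j'-1}$ or a descendant of it, so $D_{t-1}(u_j)\subseteq D_{t-1}(u_{j'-1})$. It follows that $c_j\notin D_{t-1}(u_j)$. But $c_j$ is given to a child of $u_j$ in phase $t$, so $c_j\in D_t(u_j)$. No set $D_t(u_j)$ shrinks as $t$ grows, and therefore $\Phi_t-\Phi_{t-1}\ge k-b_t-r_t$. Summing over $t$ proves (3). The lemma follows by taking expectations and using Claim 13. ■

**Theorem 14** *Every $(R,B)$-competitive algorithm for weights in $[1,\Delta]$ in the List Model satisfies*
$$RB\ge\tfrac14\ln\Delta.$$
*For at most $n$ intervals with arbitrary weights, every algorithm in the List Model has common ratio $\Omega(\log n/\log\log n)$.*

**Proof.** Fix $\gamma>1$, and let $T=\lfloor\log_\gamma\Delta\rfloor+1$, $r=R\gamma/(\gamma-1)$ and $k=\lceil2r\rceil$. The inputs of Lemma 12 have weights in $[1,\Delta]$, and $E[M]\le Bk$. Together with (1), the lemma gives
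$$Bk^2+rT\ge(1-3\delta)kT.\tag{4}$$
Letting $\delta\to0$ and using $r\le k/2$, we get
$$B\ge\frac T{2k}\ge\frac{\ln\Delta}{(4r+2)\ln\gamma}.$$
As $\gamma\to1$, the denominator tends to $4R$. This proves the first statement.

For the second, suppose that the algorithm is $(\rho,\rho)$-competitive for an integer $\rho\ge2$. Take $\gamma=2$, $r=2\rho$, $k=8\rho$, $\delta=1/12$ and $T=16\rho^2+1$. If $n\ge2N^k$, then (4) holds and reads $64\rho^3+2\rho T\ge6\rho T$, which is false. So $n<2N^k$. Since $N=O(\rho^4)$, this gives $\log n=O(\rho\log\rho)$. ■

The middle column of the table in Section 1 now follows from Theorems 4 and 9, Theorems 7 and 10, and Corollary 3 and Theorem 14, together with $R\ge1$. For the last column, set $R=B$ in the lower bounds. In the upper bounds, take $B=4+\sqrt{\log\Delta}$ in Corollary 3 and $B=80+\sqrt{\log\log\Delta}$ in Theorem 7.

**Corollary 15** *In the List Model with weights in $[1,\Delta]$, the best common ratio, deterministic or randomized, is $\Theta(\sqrt{\log\Delta})$ as $\Delta\to\infty$. For unit intervals it is $\Theta(\log\log\Delta/\log\log\log\Delta)$.*

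## 4 Concluding remarks

The reduction of [6] spends a separate palette on every weight class. In the Time Model this can be avoided at a constant factor in cost. In the List Model it cannot: by Theorem 14, every algorithm with a constant cost ratio loses a factor of $\Omega(\log\Delta)$ in the number of colors, even when any two intervals are nested or disjoint.

Several questions remain. Our bounds in terms of $n$ for general intervals differ by a factor of $\log\log n$, and both upper bounds of Theorem 8 use randomization. The algorithm of Theorem 7 finds its lists and its tight sets by exhaustive search, and we do not know whether its guarantee can be attained in polynomial time. We have also not determined the leading constants of the trade-offs, or their shape in the List Model when $B$ is close to the best ratio for classical online coloring.
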